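\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycol}{Corollary}
\newtheorem{mypro}{Proposition}

\def\R{\mathbb{R}_{\max}}
\def\Z{\mathbb{Z}_{\max}}
\def\W{\mathcal{W}}
\def\U{\mathcal{U}}
\def\eps{\varepsilon}

\title{On the Computability of Backward Reachable Sets over All Horizons for Max-Plus Linear Systems with Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies backward reachability over arbitrary horizons for max-plus linear systems with additive disturbances. The data are rational, and the control, disturbance, safe and target sets are tropical polyhedra. Li and Yin showed how to compute one backward step. Iterating that step treats one horizon at a time and need not terminate. We determine exactly the disturbance sets for which all horizons can be treated at once, for every system. If the minimal elements of the disturbance set have the same support, then one can compute a single Presburger formula, in the state and the horizon $N$, that determines every $N$-step backward reachable set and the maximal robust controlled invariant set. This covers disturbance sets with finite entries and those with a least element. For every other disturbance set, there is a system with unconstrained inputs whose maximal robust controlled invariant set is undecidable. No efficiency bound is claimed for the construction of the formula.
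\end{abstract}

\section{Introduction}
Max-plus linear systems (MPLSs) describe the dates of events that are subject to delays and synchronization, as in production lines and railway networks. When a plant is disturbed, a basic safety question is from which states a controller can keep the specification satisfied for $N$ steps, or forever. The answers are the $N$-step backward reachable sets and the maximal robust controlled invariant set.

One line of work computes reachable sets step by step, using difference-bound matrices \cite{candido} or tropical polyhedra \cite{lly}. Our starting point is the result of Li and Yin \cite{ly}: under additive disturbances, the one-step backward reachable set of a tropical polyhedron is a computable tropical polyhedron. The infinite horizon is not reached in this way, since the iteration may go on forever. Even without disturbances, the algorithms of Katz \cite{katz} and of Zorzenon and Raisch \cite{zr} need additional hypotheses, and the general problem is stated as open in \cite{zr}.

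A second line of work uses Presburger arithmetic to describe infinitely many steps. Gaubert and Katz \cite{gk04} introduced Presburger definable semimodules into max-plus control. The powers of a difference-bound relation have a Presburger closed form \cite{cj,konecny}, but no adversary is present there. The closest results with an adversary are those of Abdulla et al.\ \cite{abdulla}. They proved that energy games with one resource have semilinear winning sets on one-counter graphs, and are undecidable on pushdown graphs. The constraints of an undisturbed MPLS are indexed by time, which acts as a counter. With disturbances they are indexed by histories, which act as a stack. The robust problem thus resembles the undecidable case.

In this paper, we locate the boundary between the two cases in terms of the disturbance set $\W$, for rational polyhedral data. If the minimal elements of $\W$ have the same support, we compute one formula that gives the backward reachable sets for all horizons, including the infinite one. Neither the controls nor the disturbances need to be bounded. If the supports differ, we construct a system with disturbance set $\W$ and unconstrained inputs for which infinite-horizon safety is undecidable. We also sharpen the one-step result of \cite{ly}: quantifying over the disturbances turns a half-space into a single half-space.

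Our approach has three parts. We first reduce to the minimal disturbances, by an argument modeled on Chen's collapsibility of quantified constraints \cite{chen}. We then show that, for a constant disturbance, the greatest solution of the upper-bound constraints is piecewise periodic. This is a counterpart of the semilinearity theorem of \cite{abdulla}, with bounds that do not depend on the initial state or the horizon, and we prove it from a maximum principle. Finally, under the support condition, switching among minimal disturbances moves this solution by a bounded amount, so that a finite state can replace the stack. The undecidability proof adapts the counter machine encoding used for weighted automata \cite{abk}.

\section{Preliminary}
This section fixes the notation and states the known results that we use.

\subsection{Max-Plus Algebra and Tropical Polyhedra}
Let $\eps=-\infty$, $\R=\mathbb{R}\cup\{\eps\}$ and $\Z=\mathbb{Z}\cup\{\eps\}$. We write $\oplus$ for the maximum, $\wedge$ for the minimum, and $Ax$ for the max-plus product, $(Ax)_i=\max_j(A_{ij}+x_j)$. A scalar is added to a vector entrywise, and vectors are ordered entrywise. The \emph{support} of a vector is the set of indices of its finite entries. Vectors and matrices over $\Z$ are called \emph{integral}.

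A \emph{convex combination} is a finite sum $\bigoplus_k(\lambda_k+x^k)$ with $\max_k\lambda_k=0$. Convex sets and the hull $\mathrm{Conv}$ refer to these combinations. An \emph{affine form} is a map $c(x)=c_0\oplus\max_i(c_i+x_i)$, and a \emph{half-space} is a set $\{x\mid c(x)\le d(x)\}$ with $c,d$ affine. A \emph{tropical polyhedron} is a finite intersection of half-spaces. It is a \emph{tropical cone} if the constant terms are $\eps$, and it is \emph{integral} if all coefficients lie in $\Z$. Rational data become integral after a change of the time unit.

Every nonempty integral tropical polyhedron can be written effectively as
\begin{equation}\label{eq:W}
\W=\mathrm{Conv}(V_0)\oplus\mathcal{R},
\end{equation}
where $V_0$ is a finite set of integral vectors and $\mathcal R$ is a tropical cone \cite{gk11,agg}. Every point of $\W$ dominates a point of $V_0$. Hence the set $\Sigma$ of minimal elements of $\W$ is contained in $V_0$, and every $w\in\W$ dominates some $a\in\Sigma$.

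For $\theta\in[0,1)$, the \emph{rounding} $\lfloor x\rfloor_\theta=\lfloor x+\theta\rfloor$ fixes integral vectors and commutes with $\oplus$ and with integer translations. It therefore preserves integral polyhedra. Let $\Theta(x)$ consist of $0$ and the numbers $\lceil x_i\rceil-x_i$ with $x_i\ne\eps$. Then
\begin{equation}\label{eq:round}
x=\bigoplus_{\theta\in\Theta(x)}\big(\lfloor x\rfloor_\theta-\theta\big),
\end{equation}
so $x$ is a convex combination of its roundings.

\subsection{Presburger Arithmetic}
Presburger arithmetic is the first-order theory of $(\mathbb{Z},+,\le)$. Every formula can be transformed effectively into a Boolean combination of linear inequalities and congruences \cite{cooper}. We allow variables to take the values $\pm\infty$, which amounts to a finite case distinction.

\subsection{Mean Payoff Games}\label{sec:mpg}
Two players, Max and Min, move a token on a finite directed graph with integer weights, and a player who cannot move loses. By positional determinacy \cite{em}, the vertices split into two sets. From the first set, Max has a positional strategy that keeps the play in this set, never leaves her without a move, and allows only cycles of weight $\ge0$. From the second set, Min has such a strategy that allows only cycles of weight $<0$.

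\section{Problem Formulation}
We use the model of \cite{ly},
\begin{equation}\label{eq:sys}
x_k=Ax_{k-1}\oplus Bu_k\oplus Cw_k,
\end{equation}
with state $x_k\in\R^n$, control $u_k\in\U\subseteq\R^m$ and disturbance $w_k\in\W\subseteq\R^q$, where $\W\neq\emptyset$. For $Z\subseteq\R^n$, put
\begin{align*}
\phi_\W(Z)&=\{y\mid \forall w\in\W,\ y\oplus Cw\in Z\},\\
\Upsilon(Z)&=\{x\mid \exists u\in\U,\ Ax\oplus Bu\in\phi_\W(Z)\}.
\end{align*}
Given a safe set $S$ and a target set $E$, define
\[
X_0=E,\qquad X_{N+1}=S\cap\Upsilon(X_N).
\]
Thus $X_N=\Upsilon^N(E)$ when $S=\R^n$. Let $X_\infty$ be the largest set $X$ with $X\subseteq S\cap\Upsilon(X)$, that is, the maximal robust controlled invariant subset of $S$. We use the convention $\infty-k=\infty$.

\begin{myprob}[\bf Backward Reachability over All Horizons]
Given integral matrices $A,B,C$ and integral tropical polyhedra $\U,\W,S,E$, compute a finite description of all the sets $X_N$, $N\in\mathbb{N}\cup\{\infty\}$.
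\end{myprob}

The case $N=1$ is solved in \cite{ly}. Our main result is the following.

\begin{mythm}\label{thm:main}
Let $\W$ be a nonempty integral tropical polyhedron.
\begin{enumerate}
\item[(a)] Suppose that the minimal elements of $\W$ have the same support. From the data of Problem~1 one can compute a Presburger formula $\Phi$ such that, for all $x\in\R^n$ and $N\in\mathbb{N}\cup\{\infty\}$,
\[
x\in X_N\iff \Phi(\lfloor x\rfloor_\theta,N)\ \text{for all }\theta\in\Theta(x).
\]
\item[(b)] Otherwise, there are integral matrices $A,B,C$ and an integral tropical cone $S=E$ such that, with $\U=\R^m$, membership of integral vectors in $X_\infty$ is undecidable. The same holds for $\bigcap_{N<\infty}X_N$. In particular, no formula as in (a) exists for this system, even for the finite horizons alone.
\end{enumerate}
\end{mythm}

Part (a) applies if $\W\subseteq\mathbb{R}^q$. It also applies if $\W$ has a least element, as boxes and cones do. Part (b) applies already to $\mathrm{Conv}\{(0,0),(1,\eps)\}$. Quantifier elimination gives the following consequence.

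\begin{mycol}
In case (a), one can decide whether $X_\infty$ is empty, whether $X_{N+1}=X_N$ for some finite $N$, and whether a given rational state lies in $X_N$ for some finite $N$. For fixed data, membership of a rational $x$ in $X_N$ is decidable in time polynomial in the binary lengths of $x$ and $N$.
\end{mycol}

Section~\ref{sec:simpl} simplifies the disturbances and the controls. Section~\ref{sec:struct} treats a constant disturbance, and Section~\ref{sec:comp} deduces part (a). Part (b) is proved in Section~\ref{sec:undec}.

\section{Simplification Steps}\label{sec:simpl}
The results of this section do not use the support condition.

\subsection{A Closed Form for $\phi_\W$}
In \cite{ly}, the image of a half-space under $\phi_\W$ is treated as a ``pseudo half-space'', with one inequality for each generating point of $\W$. One inequality suffices, whatever the set $\W$.

\begin{mypro}\label{pro:half}
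Let $\W$ be any nonempty set and $H=\{x\mid c(x)\le d(x)\}$. Put $\W'=\{w\in\W\mid Cw\notin H\}$, $\alpha=\sup_{w\in\W'}c(Cw)$ and $\beta=\inf_{w\in\W}d(Cw)$. Then
\[
\phi_\W(H)=
\begin{cases}
\{y\mid c(y)\le d(y)\oplus\beta\}&\text{if }\W'=\emptyset,\\
\{y\mid c(y)\oplus\alpha\le d(y)\}&\text{otherwise},
\end{cases}
\]
where the last set is empty if $\alpha=+\infty$.
\end{mypro}
\begin{proof}
We have $y\oplus Cw\in H$ if and only if both $c(y)$ and $c(Cw)$ are at most $d(y)\oplus d(Cw)$. Imposed for all $w$, these conditions read $c(y)\le d(y)\oplus\beta$ and $\alpha\le d(y)$. If $\W'=\emptyset$, the second is void. Otherwise $\beta<\alpha$, so the second allows us to delete $\beta$ from the first.
\end{proof}

Since $\phi_\W$ commutes with intersections, it never increases the number of inequalities. The induction step of \cite[Theorem~1]{ly} can therefore be replaced by one ordinary step of the double description method \cite{agg}.

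\subsection{Reduction to the Minimal Disturbances}
From now on the data are those of Problem~1.

\begin{mydef}[\bf Policy]
Let $\emptyset\neq V\subseteq\W$ and $N\le\infty$. A \emph{$V$-policy} of horizon $N$ is a family $z(\sigma)=(x(\sigma),u(\sigma))\in\R^{n+m}$, indexed by the finite words $\sigma$ over $V$ with $|\sigma|\le N$, that has the following properties. Put $y(\sigma)=Ax(\sigma)\oplus Bu(\sigma)$. For $|\sigma|<N$ and $w\in V$,
\[
x(\sigma)\in S,\quad u(\sigma)\in\U,\quad x(\sigma w)=y(\sigma)\oplus Cw,
\]
and $x(\sigma)\in E$ for $|\sigma|=N$. The \emph{root} of the policy is $x(\emptyset)$.
\end{mydef}

The set $X_N$ consists of the roots of the $\W$-policies of horizon $N$. Let $Y_N\supseteq X_N$ consist of the roots of the $\Sigma$-policies. Convex combinations of $V$-policies are $V$-policies, so both sets are convex. We call a $\Sigma$-policy \emph{tolerant} if
\[
y(\sigma)\in\phi_\W(Y_{N-|\sigma|-1})\quad\text{whenever }|\sigma|<N.
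\]
This says that the controller can recover from one arbitrary disturbance, provided that all the others are minimal.

\begin{mylem}\label{lem:tol}
For every $N\le\infty$ the following hold.
\begin{enumerate}
\item[(i)] If $z$ is tolerant and $z'$ is a $\Sigma$-policy of the same horizon, then $z\oplus z'$ is tolerant.
\item[(ii)] $X_N$ is the set of roots of tolerant policies of horizon $N$.
\item[(iii)] $x\in X_N$ if and only if $\lfloor x\rfloor_\theta\in X_N$ for all $\theta\in\Theta(x)$.
\end{enumerate}
\end{mylem}
\begin{proof}
(i) Given $w\in\W$, choose $a\in\Sigma$ with $a\le w$. Then
\[
y(\sigma)\oplus y'(\sigma)\oplus Cw=(y(\sigma)\oplus Cw)\oplus x'(\sigma a),
\]
and both terms on the right lie in $Y_{N-|\sigma|-1}$.

(ii) Let $X'_N$ be the set of these roots. The restriction of a $\W$-policy to $\Sigma$ is tolerant, so $X_N\subseteq X'_N$. By (i), $X'_k\oplus Y_k\subseteq X'_k$. For a tolerant policy with $N\ge1$, and for $w,a$ as above,
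\[
y(\emptyset)\oplus Cw=x(a)\oplus(y(\emptyset)\oplus Cw)\in X'_{N-1}\oplus Y_{N-1}.
\]
Hence $X'_N\subseteq S\cap\Upsilon(X'_{N-1})$. This gives $X'_N\subseteq X_N$, by induction if $N$ is finite and by maximality if $N=\infty$.

(iii) Roundings of $\Sigma$-policies are $\Sigma$-policies, so $Y_k$ is closed under rounding. By \eqref{eq:round}, every $w\in\W$ is a convex combination of integral points of $\W$. As $Y_k$ is convex,
\begin{equation}\label{eq:intw}
y\in\phi_\W(Y_k)\iff \forall w\in\W\cap\Z^q,\ y\oplus Cw\in Y_k .
\end{equation}
For integral $w$ we have $\lfloor y\rfloor_\theta\oplus Cw=\lfloor y\oplus Cw\rfloor_\theta$. Thus rounding preserves tolerance, and $X_N$ is closed under rounding. The converse follows from \eqref{eq:round} and convexity.
\end{proof}

\subsection{Reduction to Linearly Bounded Controls}
Let $V\subseteq V_0$ and fix a root $\xi$. Write each condition on a $V$-policy, including $x(\emptyset)=\xi$, as inequalities, and split the maximum on each left side into its terms. We obtain \emph{lower constraints}, whose left side is a constant, and \emph{upper constraints}, whose left side is one unknown $z_i(\sigma)$. Lower constraints remain true when $z$ increases.

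For $0<t=|\sigma|<N$, the upper constraints on $z(\sigma)$ come from a fixed finite list of \emph{schemes}
\begin{equation}\label{eq:scheme}
z_i(t)\le c_0\oplus\max_{(j,d,c)\in\mathcal T}\big(z_j(t+d)+c\big),
\end{equation}
where $d\in\{-1,0,1\}$, $c\in\mathbb{Z}$ and $c_0\in\Z$. Here $t-1$ stands for the parent of $\sigma$, and $t+1$ for a child, with one constraint for each child. The set $\mathcal T$ does not depend on $\sigma$. The constant $c_0$ depends on $\sigma$ only in the constraints $x_i(\sigma'w)\le y_i(\sigma')\oplus(Cw)_i$. Let the integer $K\ge1$ bound all finite $|c|$ and $|c_0|$ that occur for $V=V_0$. Put $\nu=n+m$ and $s=\nu K+1$.

\begin{mylem}\label{lem:cap}
Every $\xi\in Y_N$ is the root of a $\Sigma$-policy, and every $\xi\in X_N$ is the root of a tolerant policy, such that for some $\Omega\in\mathbb{Z}$
\begin{equation}\label{eq:cap}
u_i(\sigma)\le\Omega+s|\sigma|\quad\text{for all }i,\sigma.
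\end{equation}
\end{mylem}
\begin{proof}
For finite $N$ there are finitely many words over $\Sigma$, so assume $N=\infty$. For the first claim, let $V=\Sigma$ and let $z$ be a $V$-policy with root $\xi$. For the second, let $V=V_0$ and let $z$ be the restriction to $V$ of a $\W$-policy with root $\xi$. Put $\hat z(\sigma)=z(\sigma)-s|\sigma|$.

As in \cite{aggu}, we associate a game with the inequalities. At the coordinate $i$, Min chooses a scheme with left side $z_i$. Then Max chooses $(j,d,c)\in\mathcal T$, and the play moves to $j$ with weight $c+sd$ and \emph{shift} $d$. Let $I^+$ and $I^-$ be the coordinates won by Max and Min, with strategies as in Section~\ref{sec:mpg}. Since $s>\nu K$, simple cycles have total shift $\ge0$ under the strategy of Max, and $\le0$ under that of Min. Every finite play decomposes into simple cycles and fewer than $\nu$ further moves.

We first bound $\hat z_i(\sigma)$ for $i\in I^-$ and $z_i(\sigma)\ne\eps$. Starting from this unknown, take a constraint given by the scheme that Min chooses, and move to a term attaining the maximum on its right side. Repeat until the empty word or a constant $c_0$ is reached. A move from $z_i(\sigma)$ to $z_j(\sigma')$ gives
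\[
\hat z_i(\sigma)\le\hat z_j(\sigma')+c+sd .
\]
The words visited have length less than $|\sigma|+\nu$, so $\hat z$ is bounded above on them. The weight of an infinite play tends to $-\infty$, so the process stops. Therefore
\[
\hat z_i(\sigma)\le\nu(K+s)+\big(K\oplus\max\nolimits_j z_j(\emptyset)\big).
\]

For $i\in I^+$, let $\ell_i$ be the least weight of a finite, possibly empty, play from $i$ under the strategy of Max. Then $\ell_i\le\ell_j+c+sd$ for each term that she chooses. Let $D$ be the set of pairs reachable from $I^+\times\{\nu,\nu+1,\dots\}$ by steps $(i,t)\to(j,t+d)$ along these terms. All pairs in $D$ have $t\ge1$. Define
\[
z'_j(\sigma)=\Omega'+\ell_j+s|\sigma|\quad\text{if }(j,|\sigma|)\in D,
\]
and $z'_j(\sigma)=z_j(\sigma)$ otherwise. A constraint whose left side was redefined holds through the term chosen by Max. On the unknowns that were not redefined, $\hat z$ is bounded above, since only finitely many of them have their coordinate in $I^+$. So for $\Omega'$ large, every other constraint either is unchanged or holds through a redefined term on its right side. Thus $z'$ is a $V$-policy with root $\xi$ that satisfies \eqref{eq:cap}.

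It remains to check, for the second claim, that the restriction of $z'$ to $\Sigma$ is tolerant. Write $w\in\W$ as $\bigoplus_{e\in V_0}(\lambda_e+e)\oplus r$ according to \eqref{eq:W}. Then $y'(\sigma)\oplus Cw=\bar x\oplus Cr$, where
\[
\bar x=\bigoplus\nolimits_e\big(\lambda_e+x'(\sigma e)\big)\in Y_\infty .
\]
Choose $e$ with $\lambda_e=0$. The support of $x'(\sigma e)$ contains that of $x(\sigma e)$, so $x(\sigma e)-\mu\le\bar x$ for some real $\mu\ge0$. The original $\W$-policy reaches $\tilde x=x(\sigma e)\oplus(Cr+\mu)$ under the disturbance $e\oplus(r+\mu)$, so $\tilde x\in Y_\infty$. Hence $\bar x\oplus Cr=\bar x\oplus(\tilde x-\mu)\in Y_\infty$.
\end{proof}

\section{Structure for a Constant Disturbance}\label{sec:struct}
Fix $\xi\in\Z^n$, $\Omega\in\mathbb{Z}$ and $N\le\infty$. For $V\subseteq\Sigma$, a \emph{$V$-subsolution} is a family that satisfies the upper constraints and \eqref{eq:cap}. The family equal to $\eps$ is one. Each unknown is bounded above over all subsolutions, by induction on $|\sigma|$. Suprema and ceilings of subsolutions are subsolutions. Hence there is a greatest $V$-subsolution, and it is integral.

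Fix $a_0\in\Sigma$. The greatest $\{a_0\}$-subsolution is a sequence, which we denote by $v(t)$. Below, intervals are intervals of integers, and $[t_0,t_1]$ has length $t_1-t_0$.

\begin{mydef}[\bf Regular Sequence]
A sequence $f$ of integral vectors is \emph{$R$-regular} if its domain splits into at most $R$ intervals $J$ such that
\[
f(t+P)=f(t)+\vartheta(t)\quad\text{whenever }t,t+P\in J.
\]
Here $1\le P\le R$, and $\vartheta$ is a $P$-periodic sequence of vectors with entries in $[-R,R]$. Both may depend on $J$. For a sequence with values in a finite set we require $f(t+P)=f(t)$ instead.
\end{mydef}

\begin{mythm}\label{thm:reg}
From the data one can compute $R$ such that $v$ is $R$-regular for all $\xi$, $\Omega$ and $N$.
\end{mythm}

The proof finds a coordinate that keeps the largest slope for a long time. The other coordinates can cross it only boundedly often, which separates the system into smaller ones.

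\subsection{Rigid Sequences}
A \emph{rule} is a scheme \eqref{eq:scheme} with $c_0=\eps$ and all $|c|\le K$, on any finite set $I$ of coordinates. A sequence $f:[t_0,t_1]\to\mathbb{Z}^I$ is \emph{rigid} for a set of rules if it satisfies them for $t_0<t<t_1$, while $f+\mathbf 1_Z$ fails to do so for every nonempty $Z\subseteq I\times[t_0+1,t_1-1]$. Raising entries can only break rules whose left side is raised, so rigidity passes to subintervals. We call $f$ \emph{$L$-Lipschitz} if $|f_i(t+1)-f_i(t)|\le L$ for all $i,t$. For $P\ge1$, put
\[
\mu_P(t)=\max_{i\in I}\big(f_i(t+P)-f_i(t)\big).
\]

\begin{mylem}\label{lem:max}
If $f$ is rigid and $t_0\le t'<t<t''\le t_1-P$, then $\mu_P(t)\le\max(\mu_P(t'),\mu_P(t''))$.
\end{mylem}
\begin{proof}
Suppose that the maximum $M$ of $\mu_P$ on $[t',t'']$ is attained at neither end. Let $Z$ be the set of $(i,t)\in I\times[t',t'']$ with $f_i(t+P)-f_i(t)=M$. Take $(i,t)\in Z$ and a rule with left side $f_i$. It holds at time $t+P$ through some term $(j,d,c)$. Since $t+d\in[t',t'']$,
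\begin{align*}
f_i(t)+M&\le f_j(t+d+P)+c\\
&\le f_j(t+d)+M-1+\mathbf 1_Z(j,t+d)+c .
\end{align*}
So $f+\mathbf 1_Z$ satisfies the rules, a contradiction.
\end{proof}

The next two lemmas are purely combinatorial.

\begin{mylem}\label{lem:slope}
Given $\rho$ and $L$, one can compute $H_0$ with the following property. Let $f:[0,H_0]\to\mathbb{Z}^\rho$ be $L$-Lipschitz, and suppose that each $\mu_P$ is a constant $M(P)$. Then $M(\rho P)=\rho M(P)$ for some $1\le P\le H_0/\rho$.
\end{mylem}
\begin{proof}
Normalize $f(0)=0$. There are finitely many counterexamples of each length, and prefixes of counterexamples are counterexamples. By K\"onig's lemma it suffices to exclude an infinite one. An exhaustive search then finds $H_0$.

So let $f$ be defined on $\mathbb{N}$, and put $M(0)=0$. The function $M$ is subadditive, hence $\lambda=\lim M(P)/P=\inf M(P)/P$ exists. The function $e(P)=M(P)-\lambda P$ is nonnegative, subadditive and $o(P)$. It suffices to find $P\ge1$ with $e(P)=0$, for then $e(\rho P)=0$.

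Let $P\ge\rho$. For two times $t<t+j$ in $[0,\rho]$, the same coordinate $i$ attains $\mu_P$. Adding $f_i(t+j+P)-f_i(t)\le M(P+j)$ and $f_i(t+P)-f_i(t+j)\le M(P-j)$ gives
\begin{equation}\label{eq:conv}
2e(P)\le e(P+j)+e(P-j)\quad\text{for some }1\le j\le\rho .
\end{equation}
For $\eta>0$, the largest maximizer of $e(P)-\eta P$ is therefore less than $\rho$. Letting $\eta\to0$ shows that $e$ is bounded.

Choose $P_k\to\infty$ with $e(P_k)\to\limsup e$ and with the same $j$ in \eqref{eq:conv}. Then $e(P_k+j)$ has the same limit. So the integers $M(P_k+j)-M(P_k)$ converge to $\lambda j$, and $\lambda j\in\mathbb{Z}$. The vectors $g(t)=f(t)-\lambda t$ thus have entries in $\frac1j\mathbb{Z}$, bounded above by $\sup e$. By Dickson's lemma, $g(t')\le g(t)$ for some $t<t'$. This gives $e(t'-t)=0$.
\end{proof}

\begin{mylem}\label{lem:flat}
Let $g:[\alpha,\beta]\to\mathbb{Z}^\rho$. Call a subinterval \emph{flat} if some coordinate of $g$ is constant on it. Suppose that
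\begin{enumerate}
\item[(F1)] every subinterval of length at most $\rho$ is flat;
\item[(F2)] no flat interval has, within $[\alpha,\beta]$, both a non-flat left translate and a non-flat right translate.
\end{enumerate}
Then two flat intervals cover all but at most $\rho$ points of $[\alpha,\beta]$.
\end{mylem}
\begin{proof}
We may assume that there is a non-flat interval. Let $[c,d]$ be a shortest one, so that $d-c>\rho$. For $\alpha\le r<d$, let $l(r)$ be the least $l\ge\alpha$ such that $[l,r]$ is flat. The function $l$ is nondecreasing.

If $l(r)>\alpha$, then $[l(r)-1,r-1]$ is flat, and so $l(r-1)<l(r)$. Indeed, let $k=r-l(r)$. If $k<d-c$, this follows from the choice of $[c,d]$. Otherwise $[d-k,d]$ is a non-flat right translate of $[l(r),r]$, and (F2) applies.

Put $r_0=d-1-\rho$ and suppose that $l(r_0)>\alpha$. Then
\[
\alpha<l(r_0)<l(r_0+1)<\dots<l(r_0+\rho)\le r_0,
\]
the last inequality by (F1). Each of these $\rho+1$ values of $l$ is, for some $i$, the left end of the largest interval containing $r_0$ on which $g_i$ is constant. There are only $\rho$ coordinates, a contradiction. Hence $[\alpha,d-1-\rho]$ is flat. By symmetry, so is $[c+1+\rho,\beta]$.
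\end{proof}

\subsection{Induction on the Number of Coordinates}
\begin{mypro}\label{pro:rigid}
Given $\rho,K,L$, one can compute $P$ and $R$ such that the domain of every rigid $L$-Lipschitz sequence $f$ with at most $\rho$ coordinates splits into at most $R$ intervals $J$, with $f$ affine in the ordinary sense on each $J\cap P\mathbb{Z}$.
\end{mypro}
\begin{proof}
We use induction on the number $\rho$ of coordinates. Here ``bounded'' means bounded by a computable function of $\rho,K,L$. We may cut the domain a bounded number of times, and set aside a bounded number of points as singletons. We may also let a bounded $P$ depend on $f$ and on the piece, and take a common multiple at the end.

\emph{Step 1: a coordinate of largest slope.} By Lemma~\ref{lem:max}, $\mu_P$ is first nonincreasing and then nondecreasing. Its values lie in $[-LP,LP]$, so it changes at most $4LP$ times. It therefore suffices to treat an interval $J$, of length at least $2H_0$, on which $\mu_P$ is defined and equal to a constant $M(P)$ for every $P\le H_0$. Take $P$ from Lemma~\ref{lem:slope}, and put
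\[
g(k)=f(kP)-kM(P)\quad\text{on }[\alpha,\beta]=\{k\mid kP\in J\}.
\]
Then $\beta-\alpha\ge\rho$, and all coordinates of $g$ are nonincreasing. For $[k,k+l]\subseteq[\alpha,\beta]$ we have $\mu_{lP}(kP)\le lM(P)$, with equality exactly when $[k,k+l]$ is flat. So (F1) follows from $M(\rho P)=\rho M(P)$, and (F2) from Lemma~\ref{lem:max}. By Lemma~\ref{lem:flat}, we may restrict to an interval on which one coordinate of $g$ is a constant $\gamma$.

\emph{Step 2: a gap.} Put $\Gamma=K+1+L+2LP$, and truncate every coordinate of $g$ to the range $[\gamma-\rho\Gamma,\gamma+\rho\Gamma]$. By monotonicity, each truncated coordinate changes at most $2\rho\Gamma$ times. So we may restrict to an interval $[k,k']$ on which all of them are constant. If none equals an end of the range, then $g$ is constant and we are done. This is always so for $\rho=1$.

Otherwise, two consecutive truncated values differ by at least $\Gamma$. The coordinates then split into nonempty sets $I_1,I_2$ with $g_i\ge g_j+\Gamma$ on $[k,k']$ for $i\in I_1$ and $j\in I_2$. Since $f$ is $L$-Lipschitz,
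\begin{equation}\label{eq:gap}
f_i(t)\ge f_j(t')+K+1
\end{equation}
for such $i,j$ and all $t,t'\in[kP,k'P]$ with $|t-t'|\le1$.

\emph{Step 3: separation.} On $I_1$, take the rules with left side in $I_1$ and delete their terms in $I_2$. By \eqref{eq:gap}, the deleted terms are smaller than the left side, so the new rules hold. On $I_2$, take the rules with left side in $I_2$ that have no term in $I_1$. By \eqref{eq:gap}, the omitted rules still hold when their left side is raised by one. Hence a set that can be raised in either new system can be raised in the original one. Both parts of $f$ are thus rigid on $[kP,k'P]$. We apply the induction hypothesis to each and take the common refinement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
We first remove the constants. Add two coordinates $o,\omega$ subject to $o(0)\le0$, $\omega(0)\le\Omega$, $o(t)\le o(t-1)$ and $\omega(t)\le\omega(t-1)+s$. Replace $c_0$ in \eqref{eq:scheme} by $o(t)+c_0$, and \eqref{eq:cap} by $u_i(t)\le\omega(t)$. The greatest solution is now $(v(t),0,\Omega+st)$, which we still call $v$. It has $\rho=\nu+2$ coordinates, and its constraints for $0<t<N$ are rules once $K$ is increased to $s$. It has the following comparison property.

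$(*)$ If a sequence on $[t',t'']\subseteq[0,N]$ satisfies the rules for $t'<t<t''$ and is at most $v$ at both ends, then it is at most $v$ throughout.

Indeed, its maximum with $v$, extended by $v$, is again a solution.

It suffices to treat $v$ on finite intervals $[0,N']$, with $R$ independent of $N'$. For $N=\infty$ one then passes to a subsequence of the $N'$ along which the periods and increments are fixed, and each cut point is constant or tends to infinity.

Put $H=(2\rho+1)^\rho$ and $L=2K\rho(H+1)$, and consider a window $[t',t'+H]$. Join two finite entries of $v$ in the window if their values differ by at most $K$. Every connected component $Z$ meets an end of the window. Otherwise $v+\mathbf 1_Z$ would contradict $(*)$, because a rule with left side in $Z$ holds through an entry that either lies in $Z$ or exceeds the left side by at least $K+1$. So each entry in the window is $\eps$ or lies within $L/2$ of one of the $2\rho$ entries at the ends. Label it accordingly. Two of the $H+1$ times have the same labels in all coordinates. Thus every window meets one of the sets
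\[
J_P=\{t\mid v(t)-L\le v(t+P)\le v(t)+L\},\quad 1\le P\le H,
\]
where $0\le t\le N'-P$. Applying $(*)$ to $v(\cdot+P)-L$ and to $v(\cdot-P)-L$ shows that $J_P$ is an interval. These intervals therefore cover all but at most $H(H+1)$ points.

On $J_P$, group the times into blocks: put $f_{i,r}(k)=v_i(kP+r)$ for $0\le r<P$ and $[kP,kP+P-1]\subseteq J_P$. Each coordinate of $f$ is identically $\eps$, or finite and $L$-Lipschitz. Delete the coordinates of the first kind. The rules for $v$ become rules for $f$, and $f$ is rigid by $(*)$. Let $P'$ be the period given by Proposition~\ref{pro:rigid} for $\rho P$ coordinates. Apply that proposition to $f(\cdot+r')$ for $0\le r'<P'$, and take the common refinement. On each piece, $f(k+P')-f(k)$ is $P'$-periodic and bounded by $LP'$. This gives the required form of $v$, with period $PP'$. None of the bounds involves $\xi$, $\Omega$ or $N$.
\end{proof}

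\section{Computation for All Horizons}\label{sec:comp}
We now assume that the elements of $\Sigma$ have the same support. Then there is an integer $\kappa\ge0$ with $a\le a'+\kappa$ for all $a,a'\in\Sigma$. The assumption enters only through the next lemma.

\begin{mylem}\label{lem:tube}
The greatest $\Sigma$-subsolution $z^*$ satisfies $z^*(\sigma)\in v(|\sigma|)+\Delta$ for all $\sigma$, where $\Delta=\{-\kappa,\dots,\kappa\}^\nu$.
\end{mylem}
\begin{proof}
Subtracting $\kappa$ from a subsolution gives a family that satisfies the same constraints with all constant terms lowered by $\kappa$. Since $Ca-\kappa\le Ca_0$ for $a\in\Sigma$, the restriction of $z^*-\kappa$ to any maximal branch of the tree of words is an $\{a_0\}$-subsolution. Hence $z^*(\sigma)-\kappa\le v(|\sigma|)$. Since $Ca_0-\kappa\le Ca$, the family $\sigma\mapsto v(|\sigma|)-\kappa$ is a $\Sigma$-subsolution. Hence $v(|\sigma|)-\kappa\le z^*(\sigma)$. Both families are integral, and the claim follows.
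\end{proof}

\begin{mydef}[\bf Certificate]
Let $\Psi(y,k)$ be a Presburger formula. A \emph{$\Psi$-certificate} for $(\xi,N)$ is a pair of sequences $f(t)\in\Z^\nu$ and $G_t\subseteq\Delta$, for finite $0\le t\le N$, such that the sets $Z_t=f(t)+G_t$ satisfy the following.
\begin{enumerate}
\item[(C1)] $(\xi,u)\in Z_0$ for some $u$.
\item[(C2)] Let $t<N$, $(x,u)\in Z_t$ and $y=Ax\oplus Bu$. Then $x\in S$, $u\in\U$ and $\Psi(y,N-t-1)$ hold, and for each $a\in\Sigma$ there is $u'$ with $(y\oplus Ca,u')\in Z_{t+1}$.
\item[(C3)] If $N<\infty$, then $x\in E$ for all $(x,u)\in Z_N$.
\end{enumerate}
\end{mydef}

\begin{mylem}\label{lem:cert}
From the data and $\Psi$ one can compute $R'$ with the following property. If $(\xi,N)$ has a $\Psi$-certificate with $f=v$, for some $\Omega$, then it has one in which both sequences are $R'$-regular.
\end{mylem}
\begin{proof}
Keep $f=v$. Conditions (C2) and (C3) are preserved by unions of sequences $(G_t)$, so we may take the largest sequence that satisfies them. It satisfies (C1), and $G_t=F_t(G_{t+1})$, where $F_t:2^\Delta\to2^\Delta$ selects the elements allowed by (C2). The map $F_t$ is determined by the truth values of a fixed finite list of Presburger formulas at $(v(t),v(t+1),N-t)$.

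Take a piece of $v$ from Theorem~\ref{thm:reg}, without its last point, and a residue class modulo its period. Along this class, the tuple above has fixed infinite entries, and its finite entries form arithmetic progressions. Eliminate the quantifiers from the formulas. Each linear inequality changes its truth value at most once along the class, and each congruence is periodic. Hence $(F_t)$ is regular, with a computable bound.

Consider a piece of $(F_t)$ with period $P$. If it is finite, the pair $(G_t,t\bmod P)$ evolves backward under a fixed map on a set of size $P2^{|\Delta|}$. It is therefore periodic, with period at most $P2^{|\Delta|}$, after at most that many steps. If the piece is infinite, then $G_t$ is $P$-periodic on it, because by maximality $G_t$ depends only on the sequence $F_t,F_{t+1},\dots$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
An $R'$-regular sequence is described by a tuple of fixed length: the ends of its pieces, their periods and increments, and the values in the first period of each piece. Periods and increments range over a finite set, so the value at time $t$ is a Presburger function of this tuple and $t$. We can therefore write a Presburger formula $\Phi_\Psi(\xi,N)$ stating that $(\xi,N)$ has an $R'$-regular $\Psi$-certificate. We use it twice.

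First let $\Psi$ be always true. A certificate yields a $\Sigma$-policy with root $\xi$, by choosing $z(\sigma)\in Z_{|\sigma|}$ inductively. Conversely, let $\xi\in Y_N$ be integral, and take $z$ and $\Omega$ from Lemma~\ref{lem:cap}. Then $z^*\ge z$, so $z^*$ satisfies the lower constraints and is a $\Sigma$-policy with root $\xi$. By Lemma~\ref{lem:tube}, the sets $Z_t=\{z^*(\sigma)\mid|\sigma|=t\}$ give a certificate with $f=v$. By Lemma~\ref{lem:cert}, $\Phi_\Psi(\xi,N)$ holds. Thus $\Phi_\Psi$ defines the relation $\xi\in Y_N$ on integral vectors.

By \eqref{eq:intw}, we can now compute a formula $\Psi(y,k)$ that expresses $y\in\phi_\W(Y_k)$ for integral $y$. A certificate for this $\Psi$ yields a tolerant policy, so $\xi\in X_N$ by Lemma~\ref{lem:tol}(ii). Conversely, let $\xi\in X_N$ be integral, and take a tolerant $z$ and $\Omega$ from Lemma~\ref{lem:cap}. The $\Sigma$-policy $z^*=z\oplus z^*$ is tolerant by Lemma~\ref{lem:tol}(i). As before, it gives a regular $\Psi$-certificate. So $\Phi=\Phi_\Psi$ defines the relation $\xi\in X_N$ on integral vectors. Lemma~\ref{lem:tol}(iii) extends the description to real vectors.
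\end{proof}

\section{Undecidability for the Other Disturbance Sets}\label{sec:undec}
We now prove Theorem~\ref{thm:main}(b). The disturbance announces a run of a counter machine, and the controller survives an announced halt only if the run contains an error. As in \cite{abk}, errors are detected by storing each counter with both signs. The additional difficulty is that a disturbance need not affect large values, so the stored values must drift downward. They must later be compared with a constant, and a clock will serve to undo the drift.

\subsection{Two Signals}
Choose $a,b\in\Sigma$ and an index $i_0$ with $a_{i_0}=\eps\ne b_{i_0}$. Let $\tilde b$ be obtained from $b$ by replacing each $\eps$ with an integer smaller than all finite entries of the elements of $\Sigma$. Define the max-plus linear forms
\[
\alpha(w)=\max\nolimits_j(w_j-\tilde b_j)-1,\qquad \beta(w)=w_{i_0}-b_{i_0}.
\]
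Then $\alpha(b)=-1$ and $\beta(a)=\eps$. Moreover,
\begin{equation}\label{eq:signal}
\alpha(w)\ge0\ \text{ or }\ \beta(w)\ge0\qquad\text{for all }w\in\W.
\end{equation}
Indeed, $w\ge e$ for some $e\in\Sigma$. If $e=b$, then $\beta(w)\ge0$. Otherwise $e\not\le b$, so $e_j\ge\tilde b_j+1$ for some $j$.

\subsection{Construction of the System}
Fix a deterministic machine with counters $c_1,c_2$ for which halting from the counters $(n_0,0)$, $n_0\in\mathbb{N}$, is undecidable \cite{minsky}. Each non-halting location has either one outgoing transition, which increments a counter, or two. In the latter case one decrements some $c_j$ and is enabled if $c_j>0$, and the other is a test that is enabled if $c_j=0$. Add a last transition, always enabled, from the halting location to a new location $\ell_*$. Number the transitions $1,\dots,p$, so that this one is $p$. Let $O(\ell)$ be the set of transitions leaving $\ell$. Transition $i$ has target $\ell(i)$ and adds $\delta_{ij}\in\{-1,0,1\}$ to $c_j$.

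We describe a game in rounds $t=1,2,\dots$ on the registers $\tau,z_1^\pm,z_2^\pm,r,g$ and $\pi_\ell$, one for each location $\ell$. Write $h=\pi_{\ell_*}$. In each round, the environment chooses $w^1,\dots,w^p\in\W$, which give the signals $\alpha_i=\alpha(w^i)$ and $\beta_i=\beta(w^i)$. The controller then chooses new values of the registers, marked by primes, subject to
\begin{align}
\tau'&\le\tau+1,\label{r1}\\
(z_j^\pm)'&\le\bigoplus\nolimits_i\big[(z_j^\pm\pm\delta_{ij}-1)\wedge\beta_i\big],\label{r2}\\
r'&\le(r-1)\oplus\bigoplus\nolimits_i[\eta_i\wedge\beta_i],\label{r3}\\
\pi_\ell&\le\Big[\bigwedge_{i\in O(\ell)}\alpha_i\Big]\oplus\bigoplus_{i\in O(\ell)}\big[\beta_i\wedge\pi'_{\ell(i)}\big],\label{r4}\\
g'&\le(g+3)\oplus[r'\wedge\beta_p],\label{r5}\\
h&\le g\oplus(h'-2),\qquad h'\le\tau'.\label{r6}
\end{align}
Here \eqref{r4} is imposed for $\ell\ne\ell_*$. In \eqref{r3}, $\eta_i=z_j^+-2$ if $i$ tests $c_j=0$, $\eta_i=z_j^--1$ if $i$ decrements $c_j$, and $\eta_i=\eps$ otherwise. Initially $\tau=n_0$, $z_j^\pm=\pm c_j-n_0$ with $(c_1,c_2)=(n_0,0)$, and $\pi_\ell=0$ at the initial location. All other registers are $\eps$.

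By distributivity, each right side is a minimum of maxima, so \eqref{r1}--\eqref{r6} define an integral tropical cone. To obtain a system \eqref{eq:sys}, let $u_k$ be a free vector of register values, and put $d_k=(\alpha(w_k),\beta(w_k))$. The state is
\[
x_k=(u_k,\dots,u_{k-p-2},\ d_k,\dots,d_{k-p}).
\]
The matrix $A$ shifts the two lists, while $B$ and $C$ write their first entries. The cone $S$ imposes \eqref{r1}--\eqref{r6} with old values $u_{k-p-2}$, signals $d_{k-p},\dots,d_{k-1}$ and new values $u_k$. These signals are known when $u_k$ is chosen.

Let $\xi(n_0)$ be the state $x_0$ in which $u_{-1}$ holds the initial registers and all other entries are $\eps$. Round $t$ ends at time $k=t(p+2)-1$. At all other times the controller can take $u_k=\eps$. This satisfies $S$ at those times, because every left side is a register. The system does not depend on $n_0$.

\subsection{Correctness of the Construction}
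\begin{mylem}\label{lem:halt}
If the machine halts from $(n_0,0)$, then $\xi(n_0)\notin X_N$ for some finite $N$.
\end{mylem}
\begin{proof}
Let the run have $T$ transitions, the last being $p$, and put $Q=T+n_0$. In round $t\le T$, the environment plays $w^i=b$ for the $t$-th transition $i$ of the run, and $a$ in all other positions. After round $T$ it plays only $a$. Suppose that the controller satisfies the constraints up to round $T+Q+1$.

By \eqref{r1}, $\tau(t)\le t+n_0$. For $t\le T$, induction with \eqref{r2} gives $z_j^\pm(t)\le\pm c_j(t)-t-n_0$. All transitions of the run are enabled, so \eqref{r3} gives $r(t)\le-t-n_0-1$. Since $\alpha(b)=-1$, \eqref{r4} forces $\pi_\ell\ge0$ at the current location. In particular $h(T)\ge0$. By \eqref{r5}, $g(t)=\eps$ for $t<T$, and
\[
g(T+k)\le3k-Q-1<2k\quad\text{for }0\le k\le Q.
\]
So \eqref{r6} gives $h(T+k)\ge2k$ for $0\le k\le Q+1$. For $k=Q+1$, this contradicts $h(T+k)\le\tau(T+k)\le2Q+1$.
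\end{proof}

\begin{mylem}\label{lem:loop}
If the machine does not halt from $(n_0,0)$, then $\xi(n_0)\in X_\infty$.
\end{mylem}
\begin{proof}
The controller keeps a current location $\ell$ and counters $c_1,c_2\in\mathbb{Z}$. If $\beta_i<0$ for all $i\in O(\ell)$, then $\alpha_i\ge0$ for these $i$ by \eqref{eq:signal}. She then sets all registers to $\eps$ forever, and all constraints hold.

Otherwise she chooses $i\in O(\ell)$ with $\beta_i\ge0$ and executes it, whether or not it is enabled. In round $t$ she sets $\tau=t+n_0$, $z_j^\pm=\pm c_j-\tau$, and $\pi_\ell=0$ at the new location. From the first disabled transition on, she sets $r=-\tau$. The other registers are $\eps$. Since $|c_j|\le\tau$, the values $z_j^\pm$ and $r$ are at most $0\le\beta_i$. The first disabled transition is a test with $c_j\ge1$ or a decrement with $c_j=0$, and in both cases $\eta_i\ge-t-n_0$. Hence all constraints hold.

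Suppose that she executes transition $p$ in round $T$, and put $Q=T+n_0$. The machine does not halt, so some earlier transition was disabled, and $r(T)=-Q$. By \eqref{r5} she may set $g(T)=-Q$. She continues with
\[
\tau(T+k)=Q+k,\quad g(T+k)=3k-Q,\quad h(T+k)=2k
\]
for $1\le k\le Q$, all other registers being $\eps$. These values satisfy the constraints. At $k=Q$ we have $h=g$, so she can set all registers to $\eps$ from then on.
\end{proof}

Since $E=S$, we have $X_\infty\subseteq\bigcap_{N<\infty}X_N$. By Lemmas~\ref{lem:halt} and~\ref{lem:loop}, each of these two sets contains $\xi(n_0)$ exactly when the machine does not halt. This proves Theorem~\ref{thm:main}(b).

\section{Case Study}
The following example shows that tropical polyhedra cannot replace Presburger formulas in Theorem~\ref{thm:main}(a). Consider
\[
x_1'=(x_1+1)\oplus w_1,\quad x_2'=(x_2-1)\oplus u,\quad x_3'=x_3\oplus w_2,
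\]
with $\U=\{u\mid u\le2\}$, $\W=\mathrm{Conv}\{(0,2),(1,0)\}$ and $S=E=\{x\mid x_3\le x_1\oplus x_2\}$. The set $\W$ has two minimal elements, both of full support.

The best control is $u=2$, and the worst disturbance is $(0,2)$. Under these inputs, the state after $k\ge1$ steps is unsafe exactly when
\[
x_3>\max(x_1+k,\ k-1,\ x_2-k,\ 2).
\]
Eliminating $k$, we find that an integral $x\in S$ belongs to $X_N$ if and only if $x_3\le2$ or
\[
\max(1,\ x_2-x_3+1)>\min(N,\ x_3,\ x_3-x_1-1).
\]
This holds for all $N\le\infty$.

For every integer $t\ge3$, the point $(\eps,2t-1,t)$ lies in $X_{t-1}\setminus X_t$, so the backward iteration never terminates. The point $(\eps,2t,t)$ lies in $X_\infty$. For large $t$, a given half-space contains both points or neither. Hence $X_\infty$ is not a tropical polyhedron.

\section{Conclusion}
We classified the rational polyhedral disturbance sets for which backward reachability of max-plus linear systems can be solved over all horizons. When the minimal disturbances have a common support, one computable formula describes every finite horizon and the maximal robust controlled invariant set. For each other disturbance set, some system has an undecidable invariant set. Two questions remain. The bound in Lemma~\ref{lem:slope} comes from an exhaustive search, so our proof gives no useful estimate for the size of the formula. The undecidable systems use unbounded controls, and we do not know whether the boundary is the same when $\U$ is required to be bounded.

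\end{document}
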